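# A Dimension-Free Learning Theory of Ulam Ranking Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of observed rankings needed to learn a Kemeny median to a given normalized accuracy does not depend on the number $n$ of items. The reason is that Kendall's $\tau$ is a sum of terms, each of which reads one bit of the candidate ranking. This paper asks whether the phenomenon survives for Ulam's distance, which is defined by an optimization over all common subsequences and does not embed in $\ell_1$ with bounded distortion. We prove that it does. For every $n$ and every distribution, the expected risk of an empirical Ulam median of $N$ rankings is at most $1+C(\log N)^{-c}$ times the optimal risk, where $C,c>0$ are absolute constants. A sample whose size depends only on $\epsilon$ therefore gives a $(1+\epsilon)$-approximate median, whereas the general bound available so far is of order $\epsilon^{-2}n\log n$. The proof rests on a regularity theorem for longest common subsequences.

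## 1 INTRODUCTION

A *median* of a distribution on rankings minimizes the expected distance to a random ranking. Korba, Clémençon and Sibony (2017) formulated its estimation as a learning problem for an arbitrary metric, and analyzed the case of Kendall's $\tau$. Once divided by the diameter of the space, their bound on the expected excess risk is $1/\sqrt N$. The number of items has disappeared, although there are $n!$ candidates.

Their proof treats each pair of items separately. One may therefore ask whether this property is confined to distances that add up local disagreements. The natural test case is *Ulam's distance*, the least number of items that must be moved to turn one ranking into another (Diaconis, 1988). Whether a given item has to be moved can depend on the positions of all the others.

Two lines of research bear on the question. The first studies uniform sampling for median problems. In a finite metric space $\mathcal X$, an argument of Indyk (1999) gives a $(1+\epsilon)$-approximate median from $O(\epsilon^{-2}\log|\mathcal X|)$ samples, which is $O(\epsilon^{-2}n\log n)$ for rankings. Much smaller samples suffice for subsets of $\ell_1$, including the Kendall, footrule and Hamming distances; see Carmel and Krauthgamer (2025) and the work surveyed there. Those results do not apply here, because embedding Ulam's distance in $\ell_1$ requires distortion $\Omega(\log n/\log\log n)$ (Andoni and Krauthgamer, 2010).

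The second line concerns the Ulam median itself. Chakraborty et al. (2021) improved on the approximation factor 2, and obtained near-optimal medians in a parametric noise model. Chakraborty et al. (2023) and Carmel et al. (2026) build candidates from a constant number of inputs and reach fixed factors below 2. Computing a median is NP-hard (Fischer et al., 2025), even for four rankings (Habib, 2026), and is also hard to approximate in that case (Azgor et al., 2026). To our knowledge, no result guarantees a factor arbitrarily close to 1 from a number of samples independent of $n$, even with unlimited computation.

We establish this guarantee for empirical risk minimization, with no assumption on the distribution: $\exp(\epsilon^{-C})$ rankings suffice for a factor $1+\epsilon$. The dependence on $n$ is removed entirely. We do not determine the optimal dependence on $\epsilon$.

Section 2 fixes the setting. Section 3 states the decomposition of longest common subsequences on which the analysis is based, and Section 4 derives the rate bounds. Complete proofs are given in the Appendix.

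## 2 BACKGROUND

We write $[n]=\{1,\ldots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. The variables $\omega_1,\ldots,\omega_N$ are independent uniform signs. We assume $N\ge 8$ throughout.

### 2.1 Ulam Consensus

A *list* is a finite sequence of distinct symbols. A ranking in $\mathfrak S_n$ is identified with the list of its items from first to last. Let $\mathrm{lcs}(\sigma,\pi)$ be the length of a longest common subsequence of two lists. Ulam's distance is
$$d(\sigma,\pi)=n-\mathrm{lcs}(\sigma,\pi),\qquad \sigma,\pi\in\mathfrak S_n .$$
It is invariant under relabeling of the items.

### 2.2 Statistical Framework

Let $\Sigma,\Sigma_1,\ldots,\Sigma_N$ be i.i.d. with unknown law $P$ on $\mathfrak S_n$. As in Korba et al. (2017), the risk and the empirical risk are
$$L(\sigma)=\mathbb E\,d(\sigma,\Sigma),\qquad \widehat L_N(\sigma)=\frac1N\sum_{t=1}^N d(\sigma,\Sigma_t).$$
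We denote by $\sigma^*$ a minimizer of $L$, by $L^*$ its risk, and by $\widehat\sigma_N$ any minimizer of $\widehat L_N$.

**Remark 1** (Dependence on the metric) *Dimension-free generalization does not hold for all the usual metrics. Consider $\max_i|\sigma(i)-\pi(i)|$, where $\sigma(i)$ is the rank of item $i$. Let $P$ be uniform on the transpositions $(3k-1,3k)$, $k\le n/3$, with $n$ divisible by 3. Let $\sigma$ be the product of the transpositions $(3k-2,3k-1)$ over the unobserved $k$. Both $\sigma$ and the identity have empirical risk 1. The identity has risk 1, but $\sigma$ has risk at least $2-3N/n$.*

## 3 LOCAL DECOMPOSITION

We look for an approximate substitute for the pairwise decomposition of Kendall's $\tau$, in which each term may read several bits of the candidate.

**Definition 2** *Let $\mathcal S$ and $V$ be finite sets. An array is a function $f:\mathcal S\times[N]\times V\to\mathbb R$. It has complexity at most $B$ if, for every $v\in V$, the vector $(f(\sigma,t,v))_{t\le N}$ takes at most $e^B$ values as $\sigma$ ranges over $\mathcal S$.*

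An array that does not depend on $\sigma$ has complexity 0. Combining arrays pointwise at most adds their complexities.

**Theorem 3** *Let $0<\epsilon\le1/2$. Let $\pi_1,\ldots,\pi_N$ be lists of length at most $n$, and let $\sigma$ be a random list of length at most $n$ with finite support $\mathcal S$. There exist a set $V$ with $|V|\le\epsilon^{-C}n$ and a $[0,1]$-valued array $g$ of complexity at most $(\log N)^{\epsilon^{-C}}$ such that*
$$\mathbb E\,\frac1N\sum_{t=1}^N\Big|\mathrm{lcs}(\sigma,\pi_t)-\sum_{v\in V}g(\sigma,t,v)\Big|\le\epsilon n .$$

The proof first places the relevant items on a bounded number of fixed ordered sets, called tracks. It then encodes an optimal common subsequence by two indicators that satisfy only pairwise inequalities. These indicators are averaged over candidates that look alike at the item considered. If the averages violate many of the inequalities, the violations provide a short description of the candidates that refines the averaging. This can happen only a bounded number of times. The main difficulty is that a violation may occur at any of about $\log n$ distance scales, and Lemma 11 shows that the description need not grow with their number.

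**Remark 4** (Origin of the tools) *The refinement is the energy increment argument of regularity lemmas (see Frieze and Kannan, 1999). Describing many linear statistics by a few multiplicative updates follows Hardt and Rothblum (2010). Covering a median by its alignments with a few inputs appears in Chakraborty et al. (2021, 2023). Arguments about the density of a set in all intervals around a point are familiar from monotonicity testing (Ergün et al., 2000).*

## 4 EMPIRICAL CONSENSUS

### 4.1 Universal Rates

Theorem 3 reduces uniform convergence to a finite class bound at each $v$.

**Proposition 5** *If $\pi_1,\ldots,\pi_N$ and the members of a finite set $\mathcal S$ are lists of length at most $n$, then*
$$\mathbb E\max_{\sigma\in\mathcal S}\Big|\frac1N\sum_{t}\omega_t\,\mathrm{lcs}(\sigma,\pi_t)\Big|\le\frac{Cn}{(\log N)^c}.$$
*Consequently, $\mathbb E\max_{\sigma\in\mathfrak S_n}|\widehat L_N(\sigma)-L(\sigma)|\le Cn(\log N)^{-c}$ for every $P$.*

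**Remark 6** (Lower bound) *Le Cam's two-point argument, applied to mixtures of a ranking and its reverse, gives a minimax lower bound of order $(n-1)/\sqrt N$ on the excess risk. The factor $n$ is thus of the right order for every fixed $N$. The gap between $(\log N)^{-c}$ and $N^{-1/2}$ remains open.*

### 4.2 Rates under Low Dispersion

When $L^*$ is much smaller than $n$, an error proportional to $n$ is uninformative. To localize the bound around a ranking $\iota$, set
$$\Phi(\sigma,\pi)=d(\sigma,\iota)+d(\iota,\pi)-d(\sigma,\pi).$$

**Proposition 7** *If $d(\pi_t,\iota)\le D$ for all $t$, then*
$$\mathbb E\max_{\sigma:\,d(\sigma,\iota)\le D}\Big|\frac1N\sum_t\omega_t\,\Phi(\sigma,\pi_t)\Big|\le\frac{CD}{(\log N)^c}.$$

This leads to the main result.

**Theorem 8** *For every $n$ and every distribution $P$ on $\mathfrak S_n$, the following hold.*

*(i) Every empirical Ulam median satisfies*
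$$\mathbb E\,L(\widehat\sigma_N)\le\Big(1+\frac{C}{(\log N)^c}\Big)L^* .$$

*(ii) If $L^*>0$, the relative deviation*
$$\Delta_N=\max_{\sigma\in\mathfrak S_n}\frac{\big|\widehat L_N(\sigma)-\widehat L_N(\sigma^*)-L(\sigma)+L^*\big|}{L(\sigma)}$$
*satisfies $\mathbb E\,\Delta_N\le C(\log N)^{-c}$.*

A small value of $\Delta_N$ is the *relative cost-difference approximation* of Carmel and Krauthgamer (2025), from which they derive stable coresets. Part (ii) shows that, for Ulam's distance, a uniform sample of size independent of $n$ has this property with high probability.

### 4.3 Computational Issues

Theorem 8 does not make $\widehat\sigma_N$ easy to compute. It does show that the approximability of the Ulam median is determined by instances with a bounded number of voters.

**Corollary 9** *Suppose that, for every fixed number of input rankings, an $\alpha$-approximate Ulam median can be computed in polynomial time. Then, for every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds an $(\alpha+\epsilon)$-approximate median of arbitrarily many rankings with probability at least $2/3$.*

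## 5 CONCLUSION

Ulam aggregation, like Kemeny aggregation, can be learned to any fixed accuracy from a sample whose size does not depend on the number of items. Neither a bounded-distortion embedding in $\ell_1$ nor a model for the data is needed. Our sample size is too large for practical use, and it is open whether a polynomial in $1/\epsilon$ suffices.

## APPENDIX - PROOFS

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. This has two consequences in a totally ordered set of size $\nu$.

- **(F1)** At most $2\theta\nu$ points of a set $S$ lie in an interval in which $S$ has density less than $\theta$.
- **(F2)** For a nonnegative weight $\mu$ of total mass $M$, the union of the intervals $J$ with $\mu(J)\ge\theta|J|$ has at most $2M/\theta$ points.

We use symmetrization, Hoeffding's lemma, and the following two bounds (see Boucheron et al., 2013).

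- *Finite class bound.* Over a set of at most $e^B$ vectors $x\in[0,1]^N$, one has $\mathbb E\max_x|N^{-1}\sum_t\omega_tx_t|\le\sqrt{2(B+1)/N}$.
- *Sudakov's inequality.* A finite set $A\subset\mathbb R^N$ contains a Euclidean $r$-net of log-cardinality at most $C r^{-2}(\mathbb E\max_{a\in A}\langle\zeta,a\rangle)^2$, where $\zeta$ is a standard Gaussian vector.

Finally, if $X\ge0$ and $X^*(v)$ is the largest average of $X$ over an interval containing $v$, then $\sum_vX^*(v)^2\le C\sum_vX(v)^2$ (Hardy and Littlewood, 1930).

### Two Preliminary Lemmas

A *track* is a finite totally ordered set. A *shuffle* of disjoint tracks is a total order on their union that extends the order of each.

Fix two tracks $V_1,V_2$ with $\nu$ elements in all, and a number $\kappa\ge2$. For two shuffles $\rho,\rho'$ of these tracks, let $G(\rho,\rho')$ be the bipartite graph that joins $v\in V_1$ to $u\in V_2$ when $v<_\rho u$ and $u<_{\rho'}v$. The neighborhood $\Gamma(v)$ of any vertex is an interval of the other track.

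Call a vertex *regular* if its own track has density at least $2/\kappa$ in every interval of $\rho$ or of $\rho'$ that contains it. The *matrix of the graph* is the symmetric matrix given by
$$T(v,u)=(\deg v\cdot\deg u)^{-1/2}$$
when $v,u$ are adjacent and both regular, and by $T(v,u)=0$ otherwise.

**Lemma 10** *(a) If $T(v,u)>0$, then $\deg u\le\kappa\deg v$, and $u$ is within distance $\kappa\deg v$ of $v$ in both shuffles. In particular $T(v,u)\le\kappa/\deg v$, and the row sums of $T$ are at most $\kappa$.*

*(b) For $S\subset V_1$ and $S'\subset V_2$, some set of at most*
$$20\nu/\kappa+\kappa^2\sum_{v\in S,\,u\in S'}T(v,u)$$
*vertices meets every edge between $S$ and $S'$.*

*Proof.* (a) Let $v\in V_1$ and $u\in V_2$ be adjacent. Let $J=[v,u]$ in the order $\rho$ and $J'=[u,v]$ in the order $\rho'$. An element $u'\le u$ of $V_2$ is adjacent to $v$ exactly when $u'\in J$. An element $u'\ge u$ is adjacent to $v$ exactly when $u'\in J'$. Hence $\Gamma(v)=V_2\cap(J\cup J')$, and likewise $\Gamma(u)=V_1\cap(J\cup J')$.

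Put $\ell=\max(|J|,|J'|)$. If both vertices are regular, both degrees lie between $2\ell/\kappa$ and $2\ell$. The claims follow.

(b) Select all irregular vertices. By (F1), applied to two tracks in two orders, there are at most $16\nu/\kappa$ of them. Let $S''$ be the set of regular vertices of $S'$. Select also the points of $S''$ that lie in an interval of $V_2$ where $S''$ has density less than $2/\kappa$. There are at most $4\nu/\kappa$ of these.

Suppose that an edge $(v,u)\in S\times S'$ is not yet met. Then $v$ is regular, and $S''$ has density at least $2/\kappa$ in $\Gamma(v)$. By (a),
$$\sum_{u'\in S'}T(v,u')\ge2\kappa^{-3/2}\ge\kappa^{-2}.$$
Selecting all such $v$ completes the proof. $\square$

**Lemma 11** *Let $\rho,\pi_1,\ldots,\pi_N$ be fixed shuffles, and let each $\sigma\in\mathcal S$ specify a shuffle. Let $T$ be the matrix of $G(\sigma,\rho)$, or else that of $G(\rho,\pi_t)$. Let $f$ be a $[0,1]$-valued array on $V_1\cup V_2$ of complexity at most $B$, with $B\ge1$, and set $Tf(\sigma,t,v)=\sum_uT(v,u)f(\sigma,t,u)$.*

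*For every $\eta\in(0,1)$, there is a $[0,\kappa]$-valued array $f'$ of complexity at most $(\kappa/\eta)^CB\log N$ such that, for every $\sigma$,*
$$\frac1N\sum_{t,v}|Tf(\sigma,t,v)-f'(\sigma,t,v)|\le\eta\nu .$$

*Proof.* Identify $V_1\cup V_2$ with $[\nu]$ through $\rho$, and put $\delta=\eta/(20\kappa^3)$. Write $f(\sigma,t,u)=w_t(u,\lambda_u)$. Here the functions $w_t$ are fixed and $[0,1]$-valued, and the *label* $\lambda_u=\lambda_u(\sigma)$ belongs to a set $\Lambda$ of size at most $e^B$.

**First case: the graph is $G(\sigma,\rho)$.** For a standard Gaussian vector $\zeta$, let
$$X(u)=\max_{\lambda\in\Lambda}\Big|\sum_t\zeta_tw_t(u,\lambda)\Big|,$$
so that $\mathbb E X(u)^2\le CNB$. The matrix $T$ does not depend on $t$. Hence Lemma 10(a) gives, for every $\sigma$,
$$\sum_t\zeta_t\,Tf(\sigma,t,v)\le\sum_uT(v,u)X(u)\le3\kappa^2X^*(v).$$

By the maximal inequality, the average of $\mathbb EX^*(v)$ over $v$ is at most $C\sqrt{NB}$. Thus $\mathbb EX^*(v)\le C\sqrt{NB}/\delta$ outside a set of at most $\delta\nu$ points, where we put $f'=0$.

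At any other $v$, Sudakov's inequality gives a $\delta\sqrt N$-net of $\{Tf(\sigma,\cdot,v):\sigma\in\mathcal S\}$ of log-cardinality at most $C\kappa^4B/\delta^4$. Let $f'(\sigma,\cdot,v)$ be the nearest point of the net. The total error is at most $(1+\kappa)\delta\nu\le\eta\nu$.

**Second case: the graph is $G(\rho,\pi_t)$.** We reduce $Tf$ to a fixed family of sums, and then describe these sums with few bits.

*Cells.* For each integer $s\ge0$, cut $\mathbb Z$ into consecutive intervals $J$ of length $\lceil\delta2^s\rceil$. For each $t$, each track, each $s$ and each such $J$, form the *cell* $Q$ of regular vertices of that track that lie in $J$ and have degree in $[2^s,2^{s+1})$. Its value is
$$a_Q=\sum_{u\in Q}x_{Q,u}(\lambda_u),\qquad x_{Q,u}(\lambda)=(2^s/\deg u)^{1/2}\,w_t(u,\lambda)\in[0,1].$$
*Keep* the cell if $|Q|\ge\delta|J|$. Cells with the same $t$ are disjoint, so
$$\sum_{\text{kept cells}}|J|\le N\nu/\delta. \tag{1}$$

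Fix $t$ and a regular vertex $v$ of degree $k\ge1$; at all other vertices $Tf=0$. A cell for this $t$ that is contained in $\Gamma(v)$ contributes $(k2^s)^{-1/2}a_Q$ to $Tf(\sigma,t,v)$.

By Lemma 10(a), a cell meeting $\Gamma(v)$ has $k/(2\kappa)<2^s\le\kappa k$. This leaves at most $2\kappa$ values of $s$, and implies $(k2^s)^{-1/2}\le\kappa/k$. For each $s$, the intervals of these cells have total length at most $5\kappa k$. At most two of these cells are only partly contained in $\Gamma(v)$. Such a cell has $|J|\ge2$, and therefore $|J|\le2\delta\kappa k$.

Suppose that $a_Q$ is known to within $\delta|J|$ for every kept cell contained in $\Gamma(v)$. Ignoring the other cells, we recover $Tf(\sigma,t,v)$ with error at most
$$2\kappa\cdot\frac{\kappa}{k}\cdot(4\delta\kappa k+5\delta\kappa k)=18\kappa^3\delta. \tag{2}$$
All the cells used satisfy $\mathrm{dist}(v,J)\le\kappa k\le R|J|$, where $R=2\kappa^2/\delta$.

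*Prediction.* Process the kept cells, for all $t$ together, in a fixed order of nonincreasing $|J|$. Maintain for each $u$ a distribution $p_u$ on $\Lambda$, initially uniform. On reaching $Q$, predict
$$\widehat a_Q=\sum_{u\in Q}\sum_\lambda p_u(\lambda)\,x_{Q,u}(\lambda).$$
Call $Q$ a *mistake* if $|a_Q-\widehat a_Q|>\delta|J|$. In that case, record the cell, the sign $b$ of $a_Q-\widehat a_Q$, and $a_Q/|J|$ rounded to a multiple of $\delta$. Then, for each $u\in Q$, multiply $p_u(\lambda)$ by $\exp(b\delta x_{Q,u}(\lambda))$ and renormalize.

The potential $-\sum_u\log p_u(\lambda_u)$ is nonnegative and is initially at most $\nu B$. By Hoeffding's lemma, each mistake decreases it by at least
$$\delta|a_Q-\widehat a_Q|-\delta^2|Q|/8\ge\delta^2|J|/2 .$$
Therefore
$$\sum_{\text{mistakes}}|J|\le2\nu B/\delta^2. \tag{3}$$

*Local description.* Say that a cell is *near* $v$ if $\mathrm{dist}(v,J)\le(R+1)|J|$. A cell is near at most $3R|J|$ points.

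Consider a kept cell with $\mathrm{dist}(v,J)\le R|J|$. Its prediction depends only on the records of earlier mistakes whose intervals meet $J$. Those intervals are at least as long as $J$, so those mistakes are near $v$. Hence the records of the mistakes near $v$ determine the estimate in (2), simultaneously for all $t$.

By (1) and (3), all but $2\delta\nu$ points $v$ are near at most $3RN/\delta^2$ kept cells and at most $6RB/\delta^3$ mistakes. The kept cells do not depend on $\sigma$. So at such a point the number of possible collections of records is at most
$$(CRN/\delta^3)^{6RB/\delta^3}.$$
Define $f'$ there as the estimate truncated to $[0,\kappa]$, and put $f'=0$ elsewhere. This array has the stated complexity. Its error is at most $(18\kappa^3+2\kappa)\delta\nu\le\eta\nu$. $\square$

### Proof of Theorem 3

In this proof $t$ is uniform on $[N]$ and independent of $\sigma$, and $\mathbb E$ averages over both.

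**Step 1: reduction to tracks.** Let $m=\lceil4/\epsilon\rceil$. Fix a longest common subsequence $A(\sigma,t)$ of each pair $(\sigma,\pi_t)$, and draw $t_1,\ldots,t_m$ independently and uniformly from $[N]$. Given $\sigma$, the sets $A(\sigma,t),A(\sigma,t_1),\ldots,A(\sigma,t_m)$ are i.i.d. subsets of a set of size at most $n$. A symbol belongs to the first of them alone with probability at most $1/(m+1)$. We can therefore fix $t_1,\ldots,t_m$ so that, writing $A_r=A(\sigma,t_r)$,
$$\mathbb E\,\Big|A(\sigma,t)\setminus\bigcup_rA_r\Big|\le n/m .$$

For each $t$ and $r$, extract successively $m^2$ disjoint common subsequences $F_{r,1},\ldots,F_{r,m^2}$ of $\pi_t$ and $\pi_{t_r}$, each a longest one among the symbols not yet used. They do not depend on $\sigma$. Any common subsequence of these two lists has at most $n/m^2$ symbols outside their union. This applies in particular to $A(\sigma,t)\cap A_r$. So the set $U=\bigcup_{r,k}(A_r\cap F_{r,k})$ satisfies
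$$\mathbb E|A(\sigma,t)\setminus U|\le2n/m\le\epsilon n/2. \tag{4}$$

For each pair $(r,k)$, create a track that is a copy of the list $\pi_{t_r}$, with elements $(x,r,k)$. Let $V$ be the union of these $K=m^3$ tracks, so that $|V|\le Kn$.

Order the elements $(x,r,k)$ with $x\in A_r$ according to $\sigma$, breaking ties between copies arbitrarily. This order agrees with every track, so it extends to a shuffle of $V$ that depends only on $\sigma$. In the same way, order the elements with $x\in F_{r,k}$ according to $\pi_t$, and extend to a shuffle that depends only on $t$. We denote these shuffles by $\sigma$ and $\pi_t$ again.

For each $x\in U$, take the first pair $(r,k)$ with $x\in A_r\cap F_{r,k}$. Let $W\subset V$ be the set of the resulting elements $(x,r,k)$. The two shuffles order $W$ exactly as the two lists order $U$. Whether $(x,r,k)\in W$ depends on $\sigma$ only through the $m$ bits $\mathbb I\{x\in A_{r'}\}$, $r'\le m$.

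Write $v\searrow u$ if $v<_\sigma u$ and $u<_{\pi_t}v$. This relation is transitive and never holds within a track. Let $\mathcal O=\mathcal O(\sigma,t)$ be a largest subset of $W$ containing no related pair. By (4),
$$\mathbb E\,\big|\mathrm{lcs}(\sigma,\pi_t)-|\mathcal O|\big|\le\epsilon n/2. \tag{5}$$

**Step 2: averaging.** Define
$$H^-(v)=\mathbb I\{o\searrow v\text{ for some }o\in\mathcal O\},\qquad H^+(v)=H^-(v)+\mathbb I\{v\in\mathcal O\}.$$
Both take values in $\{0,1\}$, and transitivity gives
$$v\searrow u\ \Longrightarrow\ H^+(v)\le H^-(u). \tag{6}$$

For each $v$, we maintain a partition $\mathcal P_v$ of $\mathcal S$ into at most $e^B$ classes. Initially it is given by the $m$ bits above, and $B=m$. Let $g^\pm(\sigma,t,v)$ be the conditional expectation of $H^\pm(\cdot,t,v)$ on the class of $\sigma$ in $\mathcal P_v$, and set $g=g^+-g^-$.

For these partitions and for all their refinements, $g$ has complexity at most the current $B$, and
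$$0\le g\le\mathbb I_W,\qquad \mathbb E\sum_vg(v)=\mathbb E|\mathcal O|. \tag{7}$$

Put $\xi=\epsilon/(20K)$. A pair $v\searrow u$ is a *violation* if $g^+(v)>g^-(u)+2\xi$. We shall refine the partitions until few vertices are needed to meet all violations.

**Step 3: separating $\sigma$ from $t$.** Number the tracks $V_1,\ldots,V_K$. For a shuffle $\rho$, let $\rho^j(v)$ be the number of elements of $V_j$ that precede $v$. Say that $\rho$ *separates* $(v,j)$ if
$$\sigma^j(v)\le\rho^j(v)\le\pi_t^j(v).$$
Suppose that this holds, with $v\in V_i$ and $i\ne j$. Then $\{u\in V_j:v\searrow u\}$ is the union of the neighborhoods of $v$ in $G(\sigma,\rho)$ and in $G(\rho,\pi_t)$. Here the graphs are built on the tracks $(V_i,V_j)$, with the shuffles restricted to them.

Draw $m'=\lceil K/\xi\rceil$ independent *reference shuffles* from the law of the shuffle $\sigma$. Suppose that $\sigma^j(v)<\pi_t^j(v)$ and that no reference separates $(v,j)$. Then, among $m'+1$ i.i.d. numbers, $\sigma^j(v)$ is the unique largest one not exceeding $\pi_t^j(v)$. This has probability at most $1/(m'+1)$. Let $Z_0$ be the set of $v$ for which it happens for some $j$. We can fix the references so that $\mathbb E|Z_0|\le\xi|V|$.

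A *test* consists of a reference $\rho$, an ordered pair $i\ne j$, one of the two graphs above, and a threshold $\tau\in\xi\mathbb Z\cap[0,1]$. Associate with it the sets
$$S=\{v\in V_i:\ \rho\text{ separates }(v,j),\ g^+(v)\ge\tau+\xi\},\qquad S'=\{u\in V_j:\ g^-(u)\le\tau\}.$$
The arrays $\mathbb I_S$ and $\mathbb I_{S'}$ have complexity at most $B+1$. Every edge $(v,u)\in S\times S'$ of the graph satisfies $v\searrow u$. Conversely, every violation with $v\notin Z_0$ is such an edge for some test, with $\tau=\xi\lceil g^-(u)/\xi\rceil$.

There are at most $M=2m'K^2(1+1/\xi)$ tests. Set
$$\kappa=20M/\xi,\qquad \beta=\xi/(M\kappa^2),\qquad \eta=\xi\beta/4 .$$
Let $T$ be the matrix of the graph of a test. The test *fails* if
$$\mathbb E\sum_{v\in S,\,u\in S'}T(v,u)>\beta|V| .$$

**Step 4: refinement.** By (6), every edge $(v,u)\in S\times S'$ satisfies
$$(g^+-H^+)(v)-(g^--H^-)(u)\ge\xi .$$
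If the test fails, multiplying by $T(v,u)$ and summing gives
$$\mathbb E\sum_v(g^+-H^+)\,\mathbb I_S\,(T\mathbb I_{S'})-\mathbb E\sum_u(g^--H^-)\,\mathbb I_{S'}\,(T\mathbb I_S)>4\eta|V| .$$
One of the two terms exceeds $2\eta|V|$ in absolute value. In that term, replace $T\mathbb I_{S'}$ or $T\mathbb I_S$ by its approximation from Lemma 11. Since $|g^\pm-H^\pm|\le1$, we obtain a $[0,\kappa]$-valued array $z$, of complexity at most $(\kappa/\eta)^CB\log N$, such that for one choice of sign
$$\Big|\mathbb E\sum_v(g^\pm-H^\pm)\,z\Big|>\eta|V|. \tag{8}$$

Refine each $\mathcal P_v$ according to the value of the vector $z(\sigma,\cdot,v)$. In (8), $H^\pm$ can now be replaced by its new conditional expectation. By the Cauchy–Schwarz inequality and the orthogonality of martingale increments, the energy
$$\mathbb E\sum_v\big(g^+(v)^2+g^-(v)^2\big)$$
increases by at least $(\eta/\kappa)^2|V|$.

The energy never exceeds $2|V|$. After at most $2(\kappa/\eta)^2$ refinements, therefore, no test fails. Each refinement multiplies $B$ by at most $(\kappa/\eta)^C\log N$, and $\kappa/\eta\le\epsilon^{-C}$. The final complexity is thus at most $(\log N)^{\epsilon^{-C}}$.

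**Step 5: rounding.** Let $Z$ be the union of $Z_0$ and of the sets given by Lemma 10(b) for all the tests. It meets every violation, and
$$\mathbb E|Z|\le\xi|V|+M(20/\kappa+\kappa^2\beta)|V|=3\xi|V| .$$

Assign to each $v\in W\setminus Z$ the possibly empty interval $(g^-(v),\,g^+(v)-2\xi]\subset(0,1]$. Related vertices receive disjoint intervals. By the maximality of $\mathcal O$, no point of $(0,1]$ is covered more than $|\mathcal O|$ times. Summing the lengths gives
$$\sum_vg(v)\le|\mathcal O|+2\xi|V|+|Z| .$$

By (7), the variable $\sum_vg(v)-|\mathcal O|$ is centered. Its mean absolute value is twice the mean of its positive part, and so is at most $10\xi|V|\le\epsilon n/2$. Together with (5), this proves the theorem. $\square$

### Proof of Proposition 5

Let $\sigma$ attain the maximum, viewed as a function of the signs, and apply Theorem 3 to its law. Using the finite class bound at each $v$, the expected maximum is at most
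$$\epsilon n+\epsilon^{-C}n\sqrt{2(B+1)/N},\qquad B=(\log N)^{\epsilon^{-C}}.$$
Take $\epsilon=(\log N)^{-1/(2C)}$; if this exceeds $1/2$, the claim is trivial. Then $B=\exp(\sqrt{\log N}\,\log\log N)=N^{o(1)}$, and the second term is $O(\epsilon n)$. The bound on $\widehat L_N-L$ follows by symmetrization. $\square$

### Proof of Proposition 7

We may assume that $\iota=(1,\ldots,n)$ and $D\ge1$. We shall show that $\Phi$ is nearly determined by sublists of length proportional to $D$.

**Locations and marks.** For each $\sigma$, fix a longest common subsequence $A_\sigma$ with $\iota$. The *location* of $x\in A_\sigma$ is $x$. The location of any other item is the last element of $A_\sigma$ that precedes it in $\sigma$, or 1 if there is none. Locations are nondecreasing along $\sigma$.

For each $x\notin A_\sigma$, put one mark at $x$ and one at its location. Let $\mu_\sigma$ count these marks. Its total mass is $2d(\sigma,\iota)\le2D$.

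For an interval $J\subset[n]$, let $\sigma[J]$ be the sublist of items located in $J$. Put $\ell_J(\sigma,\pi)=\mathrm{lcs}(\sigma[J],\pi[J])$ and
$$\Phi_J=\ell_J(\sigma,\pi)-\ell_J(\sigma,\iota)-\ell_J(\iota,\pi)+|J| ,$$
so that $\Phi_{[n]}=\Phi$. The list $\sigma[J]$ is obtained from $\iota[J]$ by $\mu_\sigma(J)$ insertions and deletions. Hence
$$|\Phi_J|\le2\min\{\mu_\sigma(J),\mu_\pi(J)\}. \tag{9}$$

**Cutting.** Let $\mu=\mu_\sigma+\mu_\pi$. Call $u$ *free* if every interval $J'\ni u$ has $\mu(J')<|J'|/3$. A free point belongs to $A_\sigma\cap A_\pi$, and is the only item located at $u$ in either list.

We claim that every longest common subsequence $\mathcal O$ of $\sigma[J]$ and $\pi[J]$ contains every free $u\in J$. Suppose not. Let $a<u<b$ be the elements of $\mathcal O\cap A_\sigma\cap A_\pi$ closest to $u$, with $a=\min J-1$ or $b=\max J+1$ if there is none on that side. Put $J'=[a,b)\cap J$.

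Each element of $\mathcal O$ that comes between $a$ and $b$ lies outside $A_\sigma$ or outside $A_\pi$, and so accounts for a mark in $J'$. Replace these elements, at most $\mu(J')$ in number, by $A_\sigma\cap A_\pi\cap(a,b)$. The latter set has at least $\max\{1,|J'|-1-\mu(J')\}>\mu(J')$ elements. We obtain a longer common subsequence, a contradiction.

The claim also applies to the pairs $(\sigma,\iota)$ and $(\iota,\pi)$. Letting $Q$ range over the maximal intervals of non-free points, we get
$$\Phi_J=\sum_Q\Phi_{J\cap Q}. \tag{10}$$
By (F2), $\sum_Q|Q|\le24D$. Moreover $\mu(Q)\le4|Q|$, since either $Q=[n]$ or $Q$ is adjacent to a free point.

**A fixed window.** Let $0<\theta\le1$. Let $X_\sigma$ be the union of the intervals $J$ with $\mu_\sigma(J)\ge\theta|J|$. Let $Y_0$ be the set of points that lie in $X_{\pi_t}$ for at least $\theta^2N$ indices $t$. Let $Y$ be the union of the intervals in which $Y_0$ has density at least $1/2$. By (F2),
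$$|X_\sigma|\le4D/\theta,\qquad |Y|\le4|Y_0|\le16D/\theta^3 .$$
The set $Y$ does not depend on $\sigma$. Let $\Phi^Y$ be the sum of $\Phi_J$ over the maximal intervals $J$ of $Y$.

By (10), $\Phi-\Phi^Y$ is a sum of contributions indexed by $Q$. The contribution is zero if $Q\subset Y$. Otherwise, by (9), its absolute value is at most $4\min\{\mu_\sigma(Q),\mu_\pi(Q)\}$, and there are two cases.

- If this minimum is less than $\theta|Q|$, the contribution is at most $4\theta|Q|$.
- If not, then $Q\subset X_\sigma\cap X_\pi$. Since $Q\not\subset Y$, the contribution is at most $8|Q|\le16|Q\setminus Y_0|$.

The average over $t$ of $|(X_\sigma\cap X_{\pi_t})\setminus Y_0|$ is at most $\theta^2|X_\sigma|\le4\theta D$. Consequently, for every $\sigma$ within distance $D$ of $\iota$,
$$\frac1N\sum_t|\Phi(\sigma,\pi_t)-\Phi^Y(\sigma,\pi_t)|\le96\theta D+64\theta D .$$

Let $\sigma^Y$ be the concatenation of the lists $\sigma[J]$ over the maximal intervals $J$ of $Y$, with each item $x$ of $\sigma[J]$ renamed $(x,J)$. Its length is at most $17D/\theta^3$, and
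$$\Phi^Y=\mathrm{lcs}(\sigma^Y,\pi^Y)-\mathrm{lcs}(\sigma^Y,\iota^Y)-\mathrm{lcs}(\iota^Y,\pi^Y)+\mathrm{lcs}(\iota^Y,\iota^Y).$$
Apply Proposition 5 to each of the four terms. The quantity to be bounded is then at most $160\theta D+C\theta^{-3}D(\log N)^{-c}$. Taking $\theta=(\log N)^{-c/4}$ concludes the proof. $\square$

### Proof of Theorem 8

If $L^*=0$, then $P$ is a point mass and (i) is clear. Otherwise take $\iota=\sigma^*$. The numerator in the definition of $\Delta_N$ equals
$$e(\sigma)=\Big|\frac1N\sum_t\Phi(\sigma,\Sigma_t)-\mathbb E\,\Phi(\sigma,\Sigma)\Big| ,$$
and the triangle inequality gives $0\le\Phi(\sigma,\pi)\le2\min\{d(\sigma,\iota),d(\pi,\iota)\}$.

With $c$ as in Proposition 7, put $\epsilon=\frac12(\log N)^{-c/3}$ and $D=L^*/\epsilon$. Replace $\Sigma$ and each $\Sigma_t$ by $\iota$ whenever its distance to $\iota$ exceeds $L^*/\epsilon^2$. This event has probability at most $\epsilon^2$. So the replacement changes $\mathbb E\max_{d(\sigma,\iota)\le D}e(\sigma)$ by at most $4D\epsilon^2$. Symmetrization and Proposition 7, with radius $L^*/\epsilon^2$, then give
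$$\mathbb E\max_{d(\sigma,\iota)\le D}e(\sigma)\le C\epsilon L^*. \tag{11}$$

*Part (ii).* For $d(\sigma,\iota)\le D$, use (11) and $L(\sigma)\ge L^*$. For $d(\sigma,\iota)>D$, we have $L(\sigma)\ge D-L^*\ge D/2$ and $e(\sigma)\le2\widehat L_N(\iota)+2L^*$. These rankings add at most $8\epsilon$ to $\mathbb E\Delta_N$.

*Part (i).* Let $r=d(\widehat\sigma_N,\iota)$. The excess risk is at most $e(\widehat\sigma_N)$, and it is also at most $r$. In view of (11), it remains to bound $\mathbb E[r\,\mathbb I\{r>D\}]$.

The difference $d(\widehat\sigma_N,\Sigma_t)-d(\iota,\Sigma_t)$ is always at least $-r$. It is at least $r/2$ when $d(\Sigma_t,\iota)\le r/4$. Since these differences have a nonpositive sum, $r\ge x>0$ forces at least $N/3$ observations to satisfy $d(\Sigma_t,\iota)>x/4$. Each does so with probability at most $4L^*/x$. Markov's inequality, applied to the number of pairs of such observations, yields
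$$\mathbb P\{r\ge x\}\le15\,(4L^*/x)^2 .$$
Integrating gives $\mathbb E[r\,\mathbb I\{r>D\}]\le480\,\epsilon L^*$. $\square$

### Proof of Corollary 9

Let $P$ be the empirical distribution of the input; the case $L^*=0$ is trivial. For $0<\delta\le1/2$, choose $N$, depending only on $\delta$, such that $\mathbb E\Delta_N\le\delta^2/4$. By Markov's inequality, with probability at least $\delta/4$ we have both $\Delta_N\le\delta$ and $\widehat L_N(\sigma^*)\le(1+\delta)L^*$.

On this event, an $\alpha$-approximate median $\widetilde\sigma$ of the sample satisfies
$$(1-\delta)L(\widetilde\sigma)\le L^*+(\alpha-1)\widehat L_N(\sigma^*)\le\alpha(1+\delta)L^* .$$
Take $\delta$ small enough in terms of $\alpha$ and $\epsilon$. Repeat the procedure $\lceil8/\delta\rceil$ times, and return the output with the smallest cost on the full input. $\square$
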